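\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{\textbf{\Large The Monotonicity Conjecture for the Poisson Bomber Problem Holds for All but Finitely Many Salvo Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem an aircraft with $n$ missiles must survive for time $t$ against a Poisson stream of enemies, and it survives an encounter at which it fires $k$ missiles with probability $1-vq^k$. Klinger and Brown (1968) conjectured that the optimal salvo $K(n,t)$ is nondecreasing in $n$. The discrete-time version of this conjecture is now known to be false, while the Poisson version is open. We prove that for every $q\in(0,1)$ and $v\in(0,1]$ there is a $k_0=k_0(q,v)$ such that $K(n+1,t)\ge K(n,t)$ whenever $K(n,t)\ge k_0$, with no other restriction on $n$ or $t$. Thus all but finitely many switching curves of the optimal policy are monotone, and the conjecture holds at every state where $n/(1+t)$ is large enough or the chance of surviving is close enough to $1$. The salvo sizes below $k_0$ are not settled.}

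\section{INTRODUCTION}

A bomber holds $n$ missiles and has time $t$ left to fly. Enemies appear according to a Poisson process of rate $1$, and at each encounter the bomber fires a salvo of $k$ missiles. Each missile misses independently with probability $q\in(0,1)$, and an enemy that is not hit destroys the bomber with probability $v\in(0,1]$. The encounter is therefore survived with probability
\[
a(k)=1-vq^k .
\]
Let $P(n,t)$ be the largest attainable probability of survival, and let $H(n,t)$ be the same probability when an enemy has just appeared. Then
\begin{equation}\label{dp}
H(n,t)=\max_{0\le k\le n}a(k)P(n-k,t),\qquad \partial_tP=H-P,\qquad P(n,0)=1 .
\end{equation}
A maximizer in (\ref{dp}) is an optimal salvo, and $K(n,t)$ denotes the smallest one. The study of this model, begun by Klinger and Brown (1968), has centered on three statements:
\begin{enumerate}
\item[A:] $K(n,t)$ does not increase with $t$;
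\item[B:] $K(n,t)$ does not decrease with $n$;
\item[C:] $n-K(n,t)$ does not decrease with $n$.
\end{enumerate}
Samuel (1970) proved [A] and [C], and Bartroff, Goldstein, Rinott and Samuel-Cahn (2010) extended both to continuous ammunition. Conjecture [B] has resisted proof, and the evidence from neighboring models is mixed. It holds when rewards add rather than multiply (Derman, Lieberman and Ross, 1975). It would follow from log-concavity of $P(\cdot,t)$, but Simons and Yao (1990) found that log-concavity can fail when time is discrete. Weber (2013) showed that [B] fails under a slight relaxation of the usual assumptions, and Kamihigashi (2017) found 41 counterexamples in the discrete-time model itself.

For continuous ammunition and Poisson arrivals, [B] has been verified in regions where the problem can be solved exactly (Bartroff, Goldstein and Samuel-Cahn, 2010; Bartroff, 2011). The first of these two papers also determines the optimal allocation to first order as $t\to0$, for both kinds of ammunition, and observes that the limit is consistent with [B]. Its authors leave open whether [B] itself holds for all large stocks and small times. An approximation to $K$ does not decide this, because [B] compares stocks that differ by one missile.

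We answer that question for discrete ammunition and remove the restriction on time. Theorem~\ref{main} says that, for all $q$ and $v$, conjecture [B] can fail only at states where the optimal salvo is below a constant $k_0(q,v)$. Section~\ref{sec:main} reduces this to three results. Section~\ref{sec:short} gives a quantitative log-concavity bound for short missions. Section~\ref{sec:mid} shows that at large salvo sizes log-concavity persists for a long time, whatever happens at small salvo sizes. Section~\ref{sec:long} handles all later times, without establishing log-concavity throughout. Section~\ref{sec:disc} describes what remains open.

\section{MONOTONICITY FOR LARGE SALVOS}\label{sec:main}

\begin{theorem}\label{main}
For every $q\in(0,1)$ and $v\in(0,1]$ there is an integer $k_0$ with the following property. For all $n\ge1$ and $t>0$, if a salvo $k\ge k_0$ is optimal at $(n,t)$, then every optimal salvo at $(n+1,t)$ equals $k$ or $k+1$.
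\end{theorem}

\begin{corollary}\label{cor}
(a) For each $k\ge k_0$, the switching time $t_k(n)=\sup\{t:K(n,t)\ge k\}$ is finite and strictly increasing in $n\ge k$.

(b) There is a $C_0=C_0(q,v)$ such that $K(n,t)\le K(n+1,t)\le K(n+2,t)\le\cdots$ whenever $n\ge C_0(1+t)$, and also whenever $H(n,t)\ge a(k_0)$.
\end{corollary}

In particular, on any bounded interval of times, [B] can fail for only finitely many $n$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, the constants in $O(\cdot)$, and the meaning of ``large'' depend only on $q$ and $v$. We write $N_t$ for a Poisson variable with mean $t$, abbreviate $P_n=P(n,\cdot)$ and $H_n=H(n,\cdot)$, and use primes for time derivatives. For $k,n\ge1$ put
\[
\pi_k=1-\frac{a(k-1)}{a(k)},\qquad p_n=1-\frac{P_{n-1}}{P_n},\qquad h_n=1-\frac{H_{n-1}}{H_n},\qquad r_n=\frac{H_n}{P_n},
\]
and put $p_n=1$ for $n\le0$. Since $\pi_k=v(1-q)q^{k-1}/a(k)$, we have $cq^k\le\pi_k\le Cq^k$ and $\pi_{k+1}\le q\pi_k$. By (\ref{dp}),
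\begin{equation}\label{ode}
p_n'=r_n(h_n-p_n),\qquad p_n(0)=0 .
\end{equation}
At state $(n,t)$ and for $1\le k\le n$,
\begin{equation}\label{compare}
\text{salvo $k$ beats, ties or loses to salvo $k-1$ according as } p_{n-k+1}(t)<,\ =,\ >\pi_k .
\end{equation}
For a sequence $f$ define
\[
(\M f)_n=\max_{k\ge1}\,\min(\pi_k,f_{n-k}).
\]
This operator preserves order, maps nonincreasing sequences to nonincreasing sequences, and uses only indices below $n$. It is the familiar rule for merging marginal returns in concave allocation problems.

\bigskip
\noindent\textit{Proof of Theorem~\ref{main} and Corollary~\ref{cor}.} We use Lemma~\ref{basic} below and Theorems~\ref{short}, \ref{mid} and \ref{long}. We claim that there is a $k_0$ such that, for all $j\ge k_0$, $n\ge1$ and $t>0$,
\begin{equation}\label{cross}
p_n(t)\le\pi_j\quad\Longrightarrow\quad p_{n+1}(t)<\pi_j .
\end{equation}
Write $j=k+1$ with $k$ large. Each $p_n$ is strictly increasing in $t$, by Lemma~\ref{basic}(iii). For $t\ge k^{12}$, (\ref{cross}) follows from Theorem~\ref{long}. For $t\le t_0$, with $t_0$ as in Theorem~\ref{short}, it follows from that theorem. Let $t_0<t<k^{12}$. If $n<k^{14}$, apply Theorem~\ref{mid} with $\Lambda=k^{14}$. If $n\ge k^{14}$, then $p_{n+1}(t)<p_{n+1}(k^{12})<\pi_{k+1}$ by Theorem~\ref{long}(iii). This proves (\ref{cross}).

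Now let $k\ge k_0$ be optimal at $(n,t)$. Then $p_{n-k+1}\le\pi_k$ by (\ref{compare}), so $p_m<\pi_k$ for all $m\ge n-k+2$. Hence $p_{n+2-j}<\pi_j$ for $1\le j\le k$, and at $(n+1,t)$ salvo $k$ beats every smaller one. Salvos above $k+1$ are excluded by Lemma~\ref{basic}(i). This proves the theorem.

The same reasoning shows that, for $k\ge k_0$, $K(n,t)\ge k$ if and only if $p_{n-k+1}(t)<\pi_k$. So $t_k(n)$ is the time at which $p_{n-k+1}$ reaches $\pi_k$. It is finite by Theorem~\ref{long}(i) and strictly increasing in $n$ by (\ref{cross}). For (b) it suffices that $K(n,t)\ge k_0$. When $H(n,t)\ge a(k_0)$ this follows from $H\le a(K)$. When $n\ge C_0(1+t)$ it follows from Theorem~\ref{long}(iii), applied with $k=k_0-1$ at time $\max(t,k^{12})$. \qed

\bigskip
Parts (i) and (iii) of the next lemma are due to Samuel (1970); see also Bartroff and Samuel-Cahn (2011). We include the short proofs. No part of the lemma assumes [B].

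\begin{lemma}\label{basic}
Let $n\ge1$ and $t>0$, and write $i=K(n,t)$ and $j=K(n-1,t)$.
\begin{enumerate}
\item[(i)] If $k$ is optimal at $(n,t)$, no salvo above $k+1$ is optimal at $(n+1,t)$.
\item[(ii)] We have $i\ge1$, $p_n\le\pi_1(1-e^{-t})$, and $\max(\pi_{j+1},p_{n-j})\le h_n\le\min(\pi_i,p_{n-i})$.
\item[(iii)] The function $h_n$ is nondecreasing, $p_n<h_n$, and $p_n$ is strictly increasing.
\item[(iv)] We have $a(1)(1-p_n)\le r_n\le1$ and $1-r_n\le C\sqrt{h_n}$.
\item[(v)] If $f$ is nonincreasing and $f_m\le p_m\le F_m$ for all $m<n$, then $(\M f)_n\le h_n\le(\M F)_n$.
\item[(vi)] If $t\le1$, then $h_n\le Ce^{-c\sqrt n}$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (i) The value of salvo $m+1$ at $(n+1,t)$ is $a(m+1)/a(m)$ times that of salvo $m$ at $(n,t)$, and this factor is strictly decreasing in $m$.

(ii) Put $\pi_0=1$. The bounds on $h_n$ come from trying salvos $j+1$ and $j$ at $(n,t)$, and salvos $i-1$ and $i$ at $(n-1,t)$; a bound is trivial if the salvo is unavailable. Since $P_n$ is nondecreasing in $n$, we have $r_n\le1$. So (\ref{ode}) gives $p_n'\le(\pi_1-p_n)^+$, and thus $p_n\le\pi_1(1-e^{-t})$. Then $i\ge1$ by (\ref{compare}).

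(iii) Use induction on $n$. We have $1\le i\le j+1$ and
\[
1-h_n=\frac{a(j)}{a(i)}\prod_{m=n-j}^{n-i}(1-p_m).
\]
Thus $h_n$ is a continuous selection from finitely many nondecreasing functions, and so is nondecreasing. Moreover
\begin{equation}\label{integral}
e^t(P_n-P_{n-1})=\int_0^t e^\tau H_n(\tau)h_n(\tau)\,d\tau\le h_n(t)\,(e^tP_n-1),
\end{equation}
so $p_n<h_n$. Now use (\ref{ode}).

(iv) Firing one missile gives the first bound. The second is trivial if $j=0$, so let $j\ge1$. By (i)--(iii), $p_{n-1-m}\le\pi_{j-m}$ for $0\le m<j$. Firing $\lceil j/2\rceil$ missiles therefore gives $r_n\ge1-h_n-Cq^{j/2}$, and $q^j\le C\pi_{j+1}\le Ch_n$.

(v) The upper bound is immediate from (ii). For the lower bound, $f_{n-k}\le p_{n-j}\le h_n$ if $k\le j$, and $\pi_k\le h_n$ if $k>j$.

(vi) Firing $m=\lfloor\sqrt{n-1}\rfloor$ missiles at each of the first $m$ enemies gives $h_n\le1-H_{n-1}\le mq^m+\Pr(N_1\ge m)$. \qed

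\section{SHORT MISSIONS}\label{sec:short}

\begin{theorem}\label{short}
Let $\kappa=(1-q)/128$. There is a $t_0=t_0(q,v)\in(0,1/4]$ such that, for all $n\ge1$ and $0<t\le2t_0$,
\begin{align}
p_{n+1}(t)&\le\Big(1-\frac{\kappa}{(n+1)^2}\Big)p_n(t),\label{ratio}\\
\tfrac12\,p_n(t)&\le t\,p_n'(t)\le 2n\,p_n(t).\label{growth}
\end{align}
\end{theorem}

Inequality (\ref{ratio}) says that $P(\cdot,t)$ is strictly log-concave. What matters later is that the margin is only polynomially small in $n$.

\bigskip
\noindent\textit{Proof.} By Lemma~\ref{basic}(vi) we may choose $t_0\le1/4$ so that
\begin{equation}\label{t0}
\min\{2t_0,\,h_{n+1}(1)\}\le\kappa/(4n^3)\quad\text{for all }n\ge1 .
\end{equation}
Since $p_1\le t$, (\ref{ratio}) holds for $n=0$. Let $n\ge1$, and assume (\ref{ratio}) and (\ref{growth}) for smaller indices. Then $p_1>\dots>p_n$, so $h_n=(\M p)_n$ and $h_{n+1}=(\M p)_{n+1}\le h_n$ by Lemma~\ref{basic}(v).

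Put $d_n=e^tH_nh_n$ and $\Delta_n=e^t(P_n-P_{n-1})$, so that $\Delta_n=\int_0^td_n$ by (\ref{integral}). The function $h_n$ is a continuous selection from constants and $p_1,\dots,p_{n-1}$, so $h_n/t^{2n-2}$ is nonincreasing. Also $H_n$ is nonincreasing and $e^tH_n$ is nondecreasing. Hence $d_n$ is nondecreasing and $d_n/t^{2n-1}$ is nonincreasing, which gives
\begin{equation}\label{dDelta}
\Delta_n\le t\,d_n\le2n\Delta_n .
\end{equation}
As $tp_n'/p_n=td_n/\Delta_n-tr_n$, this proves (\ref{growth}).

Let $b=\kappa/n^2$, so that $q\le1-b$ and $p_{m+1}\le(1-b)p_m$ for $0\le m<n$. Call a time \emph{exceptional} for $k\in\{1,\dots,n\}$ if
\[
(1-b)\pi_k\le p_{n+1-k}\le\pi_k/(1-b).
\]
We claim that
\begin{equation}\label{dstep}
d_{n+1}\le\Big(1-b+b\,\mathbf 1\{\text{exceptional for some }k\}+\frac{\kappa}{2n^3}\Big)d_n .
\end{equation}
Note that $d_{n+1}=e^tH_nh_{n+1}/(1-h_{n+1})$, and choose $k\le n+1$ with $h_{n+1}=\min(\pi_k,p_{n+1-k})$. If $k=n+1$, then $h_{n+1}/(1-h_{n+1})=q\pi_n\le qh_n$, and (\ref{dstep}) holds. If $k\le n$, then $h_{n+1}\le2t_0$, so $(1-h_{n+1})^{-1}\le1+\kappa/(2n^3)$ by (\ref{t0}). It remains to show that $h_{n+1}\le(1-b)h_n$ at a time that is not exceptional. If $p_{n+1-k}<(1-b)\pi_k$, then
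\[
h_{n+1}\le(1-b)\min(\pi_k,p_{n-k})\le(1-b)h_n .
\]
If $p_{n+1-k}>\pi_k/(1-b)$, then $k\ge2$ by Lemma~\ref{basic}(ii), and
\[
h_{n+1}=\pi_k\le(1-b)\min(\pi_{k-1},p_{n+1-k})\le(1-b)h_n .
\]
This proves (\ref{dstep}).

By the lower bound in (\ref{growth}), the times in $(0,t]$ that are exceptional for $k$ form an interval of length at most $4t|\log(1-b)|\le8bt$. On this interval $\pi_k\le(\M p)_n\le2\pi_k$, so only those $k$ with $\pi_k\le h_n(t)$ occur. Summing a geometric series and using (\ref{dDelta}), the integral of $d_n$ over all exceptional times is at most
\[
\frac{16\,b\,t\,d_n(t)}{1-q}\le\frac{32\,n\,b}{1-q}\,\Delta_n(t).
\]
Integrating (\ref{dstep}) now gives
\[
\frac{p_{n+1}}{p_n}\le\frac{\Delta_{n+1}}{\Delta_n}\le1-\frac{\kappa}{n^2}+\frac{3\kappa}{4n^3}\le1-\frac{\kappa}{(n+1)^2},
\]
which completes the induction. \qed

\section{MISSIONS OF MODERATE LENGTH}\label{sec:mid}

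\begin{theorem}\label{mid}
For all large integers $\Lambda$ the following holds. If $1\le n<m\le\Lambda$, $t_0\le t\le\Lambda$ and $p_n(t)\le\exp\{-(\log\Lambda)^{121}\}$, then
\[
p_m(t+\Lambda^{-4})\le p_n(t).
\]
\end{theorem}

The conclusion measures log-concavity by a delay in time, a form that $\M$ preserves exactly. The obstacle is that, after time $t_0$, we know nothing about log-concavity at states where the salvo is small, and these states enter the recursion for all the others. We show that their influence is negligible compared with $p_n$.

This requires sharp exponential bounds. They come from the explicit function $S(x,t)$ of Lemma~\ref{S} below, evaluated at $x=\ell n$, where $\ell=\log(1/q)$. As $t\to0$, $S\sim\sqrt{2x|\log t|}$. This is the large-$j$ form of the allocation $x/j+(j-1)|\log t|/2$ that Bartroff, Goldstein and Samuel-Cahn (2010) found in their $j$th region, so $S$ may be viewed as a continuation of their formula to all times.

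\subsection{Proof of Theorem \ref{mid}}

Put
\[
J=(\log\Lambda)^2,\qquad z_*=e^{-J},\qquad \epsilon=e^{-J/3},\qquad z_0=e^{-J^{60}},\qquad \rho=\Lambda^{-4}.
\]
Both $z_*$ and $\epsilon$ are eventually smaller than any power of $1/\Lambda$. Differential inequalities are understood almost everywhere, and $\delta=SS_x$ as in Lemma~\ref{S}.

\medskip
\noindent\textit{Step 1: monotone envelopes.} For $n\le\Lambda$ let
\[
f_n=\min(z_*,p_1,\dots,p_n),\qquad F_n=\max_{n\le m\le\Lambda}p_m ,
\]
so that $f_n=z_*$ and $F_n=1$ for $n\le0$. Both sequences are nonincreasing in $n$.

Whenever $p_m\le z_*$ we have $p_m'\ge(1-\epsilon)\{\min(h_m,z_*)-p_m\}$. Indeed, by Lemma~\ref{basic}(iv), $r_m\ge1-\epsilon$ if $h_m\le z_*^{3/4}$, and otherwise $p_m'\ge c(z_*^{3/4}-z_*)\ge z_*$. Together with Lemma~\ref{basic}(v), this gives, for $1\le n\le\Lambda$,
\begin{equation}\label{fF}
f_n'\ge(1-\epsilon)\{(\M f)_n-f_n\},\qquad F_n'\le(\M F)_n-F_n .
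\end{equation}
For $t_0\le t\le\Lambda$ and $n<\Lambda$ define
\[
\psi(t)=t+2\rho-\epsilon(t-t_0),\qquad G_n(t)=F_{n+1}(\psi(t)),\qquad \widehat G_n(t)=F_{n+1}(\psi(t)+2\rho).
\]
Then $\psi(t)\ge t+\rho$, and for $n\ge1$,
\begin{equation}\label{G}
\widehat G_n'\le(1-\epsilon)\{(\M\widehat G)_n-\widehat G_n\}.
\end{equation}
By Theorem~\ref{short}, for $2\le m\le\Lambda$,
\[
p_m(t_0+4\rho)\le(1+4\rho/t_0)^{2\Lambda}(1-\kappa\Lambda^{-2})\,p_{m-1}(t_0)\le p_{m-1}(t_0).
\]
Therefore
\begin{equation}\label{init}
G_n(t_0)\le\widehat G_n(t_0)\le p_n(t_0),\qquad f_n(t_0)=\min\{z_*,p_n(t_0)\}.
\end{equation}

\medskip
\noindent\textit{Step 2: a lower bound.} We show by induction on $n$ that
\begin{equation}\label{lower}
f_n(t)\ge u_n(t):=z_*^2\,t\,e^{-S(\ell n,t)}\qquad(1\le n\le\Lambda,\ 0<t\le\Lambda).
\end{equation}
Evaluate $S$ and $\delta$ at $(\ell n,t)$, and let $k=\lceil(S+4)/\ell\rceil$ and $R=e^\delta+2/t$. By (\ref{S3}), $R\le C\Lambda/t$, so $Ru_n\le C\Lambda z_*^2e^{-S}\le\min(\pi_k,z_*)$. If $k\ge n$, then $f_{n-k}=z_*$. If $k<n$, then concavity of $S$ and (\ref{S2}) give
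\[
f_{n-k}\ge u_{n-k}\ge u_ne^{\delta(S+4)/S}\ge u_n\big(e^\delta+4\delta e^\delta/S\big)\ge Ru_n .
\]
In both cases $(\M f)_n\ge Ru_n$. By (\ref{S1}) and $\epsilon R\le1/t$,
\[
u_n'=(R-1-1/t)u_n\le(1-\epsilon)(R-1)u_n .
\]
Thus $(f_n-u_n)'\ge-(1-\epsilon)(f_n-u_n)$. Both functions vanish as $t\to0$, so (\ref{lower}) follows.

\medskip
\noindent\textit{Step 3: a supersolution.} Let $\xi=x/t$, $g=\xi^{1/5}$ and
\[
w(x,t)=\exp\{J^{10}+J^2\log(t/t_0)-S-g\},
\]
which is decreasing in $x$. Suppose that $0<x\le\ell\Lambda$, $t_0\le t\le\Lambda$ and $w(x,t)<1$. With $y=S+3J$, we claim that $y<x$ and
\begin{equation}\label{super}
\partial_tw(x,t)\ge w(x-y,t)-w(x,t).
\end{equation}

Put $\nu=x/S$. By (\ref{S2}), $S\le\xi$, so $w<1$ forces $\xi\ge J^{10}/2$. By (\ref{S3}), $\delta\le C\sqrt J$. Again by (\ref{S2}), $S\ge\xi/(2e)$ if $\delta\le1$, while $S^2\ge x\ge t_0\xi$ if $\delta>1$. In both cases $\nu^2\ge x/(2\delta)\ge c\xi/\sqrt J$. Consequently
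\[
\min(S,\nu)\ge g^2\ge J^4/2 .
\]
In particular $y\le2S=2x/\nu<x$. Convexity of $S^2$ gives
\[
S(x,t)-S(x-y,t)\le S-\sqrt{S^2-2\delta y}=\delta+O(J\delta/S),
\]
and Taylor's formula gives
\[
g(x,t)-g(x-y,t)=\frac{g}{5\nu}+O\Big(\frac{gJ}{S\nu}+\frac g{\nu^2}\Big)=\frac g{5\nu}+O\Big(\frac1\nu\Big).
\]
Since $(g/\nu)^2\le1/\nu$, it follows that
\[
\frac{w(x-y,t)}{w(x,t)}\le e^\delta\Big[1+\frac g{5\nu}+O\Big(\frac{J\delta}S+\frac1\nu\Big)\Big]\le e^\delta+\frac{g/5+O(J)}t .
\]
The last step uses $e^\delta\le\nu/t$ and $\delta e^\delta\le S/t$, both from (\ref{S2}). On the other hand, $\partial_tw/w=e^\delta-1+(g/5+J^2)/t$. This proves (\ref{super}).

\medskip
\noindent\textit{Step 4: an approximate comparison.} Let $w_n(t)=\min\{1,w(\ell n,t)\}$, with $w_n=1$ for $n\le0$. We show by induction on $n<\Lambda$ that
\begin{equation}\label{approx0}
\widehat G_n\le f_n+w_n\quad\text{on }[t_0,\Lambda].
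\end{equation}
This is trivial wherever $w_n=1$. If $w_n(t_0)<1$, then $n\ge cJ^{10}$, so $p_n(t_0)<z_*$ by Lemma~\ref{basic}(vi). Hence (\ref{approx0}) holds at $t_0$ by (\ref{init}).

Consider a time at which $\widehat G_n>f_n+w_n$. Then $w_n<1$, so Step 3 applies with $x=\ell n$. In the maximum defining $(\M\widehat G)_n$, an index $k$ with $\pi_k\le u_n$ contributes at most $u_n\le f_n\le(\M f)_n$. An index with $\pi_k>u_n$ satisfies $\ell k\le y$, so by induction it contributes at most $(\M f)_n+w(x-y,t)$. Thus (\ref{fF}), (\ref{G}) and (\ref{super}) give
\[
(\widehat G_n-f_n)'\le(1-\epsilon)\{w(x-y,t)-w(x,t)\}\le w_n' .
\]
So $\widehat G_n-f_n-w_n$ cannot become positive, and (\ref{approx0}) follows.

If $f_n(t)\le z_0$, then (\ref{lower}) gives $S\ge J^{60}-3J$, so $g\ge S^{1/5}\ge J^{12}/2$. Then $w_n/u_n\le\exp(2J^{10}-J^{12}/2)\le z_*$. We conclude that
\begin{equation}\label{approx}
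\widehat G_n(t)\le f_n(t)+z_*z_0\qquad\text{whenever }f_n(t)\le z_0 .
\end{equation}

\medskip
\noindent\textit{Step 5: removing the error.} Let $z_n=z_0\{1-n/(2\Lambda)\}$. We show by induction on $1\le n<\Lambda$ that
\begin{equation}\label{exact}
\min(G_n,z_n)\le f_n\quad\text{on }[t_0,\Lambda].
\end{equation}
This holds at $t_0$ by (\ref{init}). The induction hypothesis, together with $f_m=z_*$ for $m\le0$, gives
\begin{equation}\label{MG}
\min\{(\M G)_n,z_{n-1}\}\le(\M f)_n .
\end{equation}
Consider a time $t$ at which $\min(G_n,z_n)>f_n$. Let $\tau=\psi(t)$, and take any $m\in(n,\Lambda]$ with $p_m(\tau)=G_n(t)$. By (\ref{approx}),
\[
f_n(t)<p_m(\tau)\le p_m(\tau+2\rho)\le f_n(t)+z_*z_0<z_n+z_*z_0 .
\]
If $h_m(\tau)\ge z_{n-1}$, then Lemma~\ref{basic}(iii) and (iv) give $p_m'\ge cz_0/\Lambda$ on $[\tau,\tau+2\rho]$. Then $p_m$ would increase there by at least $cz_0\Lambda^{-5}>z_*z_0$, which is impossible. Hence $h_m(\tau)<z_{n-1}$. Since also $h_m(\tau)\le(\M G)_n(t)$, (\ref{MG}) gives $h_m(\tau)\le(\M f)_n(t)$. Therefore
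\[
0\le G_n'\le(1-\epsilon)\{(\M f)_n-G_n\}\le f_n' .
\]
So $\min(G_n,z_n)-f_n$ cannot become positive, which proves (\ref{exact}).

Under the hypothesis of the theorem, $f_n(t)\le p_n(t)<z_0/2\le z_n$. So (\ref{exact}) gives $p_m(t+\rho)\le G_n(t)\le p_n(t)$ for $n<m\le\Lambda$. It remains only to construct $S$.

\begin{lemma}\label{S}
There is a smooth positive function $S$ on $(0,\infty)^2$ such that $S$ is increasing and concave in $x$, $S^2$ is convex in $x$, and, with $\delta=SS_x$,
\begin{gather}
S_t=1-e^\delta,\label{S1}\\
x\delta\le S^2\le2x\delta,\qquad t\delta e^\delta\le S\le2t\delta e^\delta,\qquad te^\delta\le x/S\le2te^\delta,\label{S2}\\
te^\delta\le1+t+x .\label{S3}
\end{gather}
\end{lemma}

\noindent\textit{Proof.} For $\delta>0$ let
\[
D=1+(e^\delta-1)\log(1-e^{-\delta})=\sum_{m\ge1}\frac{e^{-m\delta}}{m(m+1)},\qquad \Phi=\frac\delta D,\qquad X=\frac{\Phi\,(\Phi+e^\delta-1)}{2\delta}.
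\]
Write a dot for $d/d\delta$. Differentiation gives $e^\delta D-(e^\delta-1)\dot D=1$, which is equivalent to $\delta\dot X=\Phi\dot\Phi$. Since $D$ is decreasing, $\dot\Phi>0$, and so $X$ increases from $0$ to $\infty$. Define $\delta$ and $S$ by
\[
x=t^2X(\delta),\qquad S=t\,\Phi(\delta).
\]
Then $S_x=\delta/S=D/t$ and $S_t=\Phi-2\delta X/\Phi=1-e^\delta$. Thus $S_x$ decreases in $x$, while $(S^2)_x=2\delta$ increases. As $S(0+,t)=0$, the first pair of inequalities in (\ref{S2}) follows.

With $z=e^{-\delta}$, the series gives $z/2\le D\le z(1+z)/2$, and hence the second pair. For the third,
\[
\frac{x}{Ste^\delta}=\frac12\Big(\frac zD+\frac{1-z}\delta\Big).
\]
Here $2/(1+z)\le z/D\le2$. Also $(1-z)/\delta$ is the logarithmic mean of $1$ and $z$, so it lies between their harmonic mean $2z/(1+z)$ and $1$. The right side therefore lies in $[1,3/2]$. Finally, (\ref{S2}) gives $te^\delta\le\min(t+S,\,x/S)$, which implies (\ref{S3}). \qed

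\section{LONG MISSIONS}\label{sec:long}

\begin{theorem}\label{long}
For all large $k$ the following hold, with $s=k^4$, for all $t\ge s^3$ and $n\ge1$.
\begin{enumerate}
\item[(i)] If $n\le kt+t/s$, then $p_n(t)>\pi_{k+1}$.
\item[(ii)] If $kt+t/s\le n\le(k+1)t-t/s$, then $p_{n+1}(t+t^{-5})\le p_n(t)$.
\item[(iii)] If $n\ge(k+1)t-t/s$, then $p_{n+1}(t)<\pi_{k+1}$.
\end{enumerate}
\end{theorem}

For large $t$ the sequence $p_n(t)$ resembles a staircase. It drops from $\pi_k$ to $\pi_{k+1}$ near the ray $n=kt$, and is then almost constant until the ray $n=(k+1)t$. We make no claim that $p_n$ is monotone within a drop. The switch from salvo $k$ to salvo $k+1$ takes place on the flat part, so it is enough to prove a delay inequality at the two edges of that part and propagate it inward.

\bigskip
\noindent\textit{Proof.} Let $j\in\{k-1,k,k+1\}$ and $t\ge s^3$, and note that $t/(k^2s^2)\ge t^{1/6}\ge k^2$. Lemma~\ref{tail} below and the Chernoff bound $\Pr(|N_t-t|\ge\theta t)\le2e^{-\theta^2t/3}$, valid for $0<\theta\le1$, give
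\begin{align}
p_n(t)&\le\pi_{j+1}+\eta(t)&&\text{if }n\ge jt+t/(2s),\label{up}\\
p_n(t)&\ge\pi_{j+1}-\eta(t)&&\text{if }jt\le n\le(j+1)t-t/(2s),\label{down}
\end{align}
where $\eta(t)=\exp(-ct^{1/6})\le e^{-ck^2}$ is negligible compared with $\pi_{k+2}$.

Part (iii) follows from Lemma~\ref{wave}(a) below, applied with $k+1$, when $n\le(k+1)t+t/s$. For larger $n$ it follows from (\ref{up}) with $j=k+1$.

Part (i) follows from Lemma~\ref{wave}(a) when $n\ge kt-t/s$. Let $m=(k-1)s^3$. If $m\le n<kt-t/s$, apply (\ref{down}) with $j=k-1$ at time $\min\{t,n/(k-1)\}$, and use monotonicity in time. In particular $p_m(s^3)>\pi_{k+1}$. If $n<m$ and $p_n(t)\le\pi_{k+1}$, then $p_n(s^3)\le\pi_{k+1}$. Theorem~\ref{mid} with $\Lambda=k^{14}$ would then give $p_m(s^3)\le\pi_{k+1}$, a contradiction.

We prove (ii) by induction on $n$. Write $\tau=t+t^{-5}$ and $\pi=\pi_{k+1}$. For fixed $n$, the times covered by (ii) form an interval. The inequality holds at $t=s^3$, by (\ref{up}) and Theorem~\ref{mid} with $\Lambda=k^{14}$. By Lemma~\ref{wave}(b), it also holds when $n$ is within $3t/s$ of $kt$ or of $(k+1)t$. So it holds at the left end of the interval, and it suffices to show that $p_{n+1}(\tau)-p_n(t)$ has a nonpositive derivative whenever it is positive and
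\[
kt+3t/s\le n\le(k+1)t-3t/s .
\]

At such a point, (\ref{up}) and (\ref{down}) give $|p_m-\pi|\le\eta(t)$ for $n-2k-1\le m\le n+1$, at both times $t$ and $\tau$. Consider a stock $m\in\{n-1,n,n+1\}$ at either time. By (\ref{compare}), the best salvo not exceeding $2k$ is $k$ or $k+1$. A larger salvo is worth at most $P_{m-2k}\le(1-\pi/2)^kP_{m-k}<a(k)P_{m-k}$. Hence
\[
H_m=\max\{a(k)P_{m-k},\,a(k+1)P_{m-k-1}\}.
\]
For $m\in\{n,n+1\}$ this yields
\[
1-h_m=\frac{\{1-\max(p_{m-k},\pi)\}\{1-\min(p_{m-k-1},\pi)\}}{1-\pi},\qquad r_m=a(k)(1-\pi)^k\{1+O(k\eta(t))\}.
\]
The first formula expresses $h_m$ as a nondecreasing function of $p_{m-k}$ and $p_{m-k-1}$. So the induction hypothesis at $n-k$ and $n-k-1$ gives $h_{n+1}(\tau)\le h_n(t)$. The second formula gives $(1-5t^{-6})\,r_{n+1}(\tau)\le r_n(t)$. If $p_{n+1}(\tau)>p_n(t)$, then by (\ref{ode}),
\[
\frac d{dt}\,p_{n+1}(\tau)=(1-5t^{-6})\,r_{n+1}(\tau)\{h_{n+1}(\tau)-p_{n+1}(\tau)\}\le r_n(t)\{h_n(t)-p_n(t)\}=p_n'(t).
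\]
This proves the theorem, given the two lemmas that follow. \qed

\begin{lemma}\label{tail}
For $j\ge1$ and $n\ge0$ let $U^j_n=(p_n-\pi_{j+1})P_n$. Then
\[
-\Pr\{(j+1)N_t<n\}\le U_n^j(t)\le\Pr\{jN_t\ge n\}.
\]
Also, $P_n(t)\ge c\exp(-vq^jt)$ whenever $n\ge jt$.
\end{lemma}

\noindent\textit{Proof.} We have $U^j_n=(1-\pi_{j+1})P_n-P_{n-1}$, with $P_{-1}=0$. The bounds hold if $n=0$ or $t=0$. For $n\ge1$, $(U_n^j)'=V-U^j_n$, where $V=(1-\pi_{j+1})H_n-H_{n-1}$ has the sign of $h_n-\pi_{j+1}$.

If $V>0$, then $i=K(n,t)$ lies in $[1,j]$ by Lemma~\ref{basic}(ii), and $V\le a(i)U^j_{n-i}$. If $V<0$, then $i=K(n-1,t)\ge j+1$, and $V\ge a(i)U^j_{n-i}$. By induction on $n$,
\[
-\Pr\{(j+1)N_t<n-j-1\}\le V\le\Pr\{jN_t\ge n-j\}.
\]
Comparison with the forward equations of the Poisson process gives the bounds on $U^j_n$.

Firing $j$ missiles at every enemy shows that $P_n(t)\ge\exp(-vq^jt)\Pr\{N_{a(j)t}\le n/j\}$. The last claim follows because $\inf_\mu\Pr(N_\mu\le\mu)>0$. \qed

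\begin{lemma}\label{wave}
Let $k$ be large, $k^4/2\le s\le k^4$, $t\ge s^3$ and $|n-kt|\le3t/s$.
\begin{enumerate}
\item[(a)] We have $p_n(t)>\pi_{k+1}$ and $p_{n+1}(t)<\pi_k$.
\item[(b)] If also $|n-kt|\ge t/s$, then $p_{n+1}(t+t^{-5})<p_n(t)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} For $\tau\ge s$, let $\Err(\tau)$ denote any quantity bounded in absolute value by $\exp(-c\tau/k^2)$. Such a quantity absorbs fixed powers of $\tau$, $k$ and $1/\pi_k$.

\medskip
\noindent\textit{Step 1: a nearly linear equation.} Put
\[
U_m=U^k_m=(p_m-\pi_{k+1})P_m,\qquad W_m=-U^{k-1}_m=(\pi_k-p_m)P_m .
\]
In the wedge $\tau\ge s$, $|m-k\tau|\le2\tau/3$, Lemma~\ref{tail} shows that the negative parts of $U_m$ and $W_m$ are $\Err(\tau)$. It also shows that
\begin{equation}\label{edges}
U_m=\Err(\tau)\ \text{ if }m\ge k\tau+\tau/4,\qquad W_m=\Err(\tau)\ \text{ if }m\le k\tau-\tau/4 .
\end{equation}
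Next, $a(i+1)P_{m-i-1}-a(i)P_{m-i}=-a(i+1)U^i_{m-i}$. By Lemma~\ref{tail}, this is at most $\Pr\{(k+1)N_\tau<m\}$ for $i\ge k$, and at least $-\Pr\{(k-1)N_\tau\ge m-k\}$ for $1\le i<k$. Summing over $i$ gives, in the wedge,
\begin{equation}\label{lin}
H_m=a(k)P_{m-k}+\Err(\tau).
\end{equation}
Define $Z_m$ by any of the following three expressions, which agree on expanding:
\begin{equation}\label{Z}
Z_m=U_m-(1-\pi_k)U_{m+1}=(1-\pi_{k+1})W_{m+1}-W_m=(p_m-p_{m+1})P_m+\frac{U_{m+1}W_{m+1}}{P_{m+1}} .
\end{equation}
Each of $U$, $W$ and $Z$ is a fixed linear combination of shifts of $P$. So by (\ref{lin}), for $|m-k\tau|\le0.6\tau$,
\begin{equation}\label{Zeq}
Z_m'=a(k)Z_{m-k}-Z_m+\Err(\tau),
\end{equation}
and the same equation holds for $U$ and $W$.

\medskip
\noindent\textit{Step 2: the data at time $s$.} Let $|m-ks|\le s/2$. Then $|Z_m(s)|\le C\pi_k$, and $P_m(s)\ge c$ by Lemma~\ref{tail} with $j=k-1$. Thus $p_m(s)\le2\pi_k$, and Theorem~\ref{mid} applies with $\Lambda=k^6$. Together with (\ref{ode}) and Lemma~\ref{basic}(iii) and (iv), it gives
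\[
p_m(s)-p_{m+1}(s)\ge p_{m+1}(s+k^{-24})-p_{m+1}(s)\ge ck^{-24}\{h_{m+1}(s)-p_{m+1}(s)\}\ge0 .
\]
By (\ref{lin}), $h_{m+1}(s)=p_{m+1-k}(s)+\Err(s)$. So the last expression in (\ref{Z}) gives
\[
Z_m(s)\ge ck^{-24}\{p_{m+1-k}(s)-p_{m+1}(s)\}^++\Err(s).
\]
Along a residue class modulo $k$ the differences in braces telescope. By (\ref{edges}), their sum over the members of a class with $|m-ks|\le s/3$ is $\pi_k-\pi_{k+1}+\Err(s)$. Therefore
\begin{equation}\label{class}
\sum_{m\equiv n\ (\mathrm{mod}\ k),\ |m-ks|\le s/3}Z_m(s)\ \ge\ ck^{-24}\pi_k .
\end{equation}

\medskip
\noindent\textit{Step 3: exponential tilting.} Define $b$, $\lambda$ and $\Theta$ by
\[
b=a(k)e^\lambda=\frac{n-ks}{k(t-s)},\qquad \Theta_m(\tau)=\exp\{(b-1)\tau-\lambda m/k\}.
\]
Then $|b-1|+|\lambda|\le C/(ks)$, so $|\log\Theta_m(\tau)|\le C\tau/(ks)$ in the wedge. Let $\chi$ be the piecewise linear function that equals $1$ on $[-1/3,1/3]$ and $0$ outside $[-1/2,1/2]$. Put
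\[
Y_m(\tau)=\chi\Big(\frac{m-k\tau}\tau\Big)\frac{Z_m(\tau)}{\Theta_m(\tau)},
\]
taken to be $0$ outside the wedge. By (\ref{edges}), $Z=\Err(\tau)$ within distance $k$ of the sites where $\chi$ varies. So (\ref{Zeq}) gives, for all integers $m$ and all $\tau\ge s$,
\[
Y_m'=b\,(Y_{m-k}-Y_m)+e_m,\qquad\text{where }\sum_m|e_m(\tau)|=\Err(\tau).
\]
Hence, for $T\in[t,t+1]$,
\[
Y_m(T)=\mathbb E\,Y_{m-kN_{b(T-s)}}(s)+\int_s^T\mathbb E\,e_{m-kN_{b(T-\tau)}}(\tau)\,d\tau .
\]
By Stirling's formula, every point probability of $N_\mu$ is at most $C(1+\mu)^{-1/2}$, and for $\mu\ge1$ those within $\sqrt\mu$ of the mean are at least $c\mu^{-1/2}$. Since $1+T-\tau\ge T/\tau$, the integral is $\Err(s)/\sqrt t$. For $m=n$, the sites in (\ref{class}) correspond to values of $N_{b(t-s)}$ within $s$ of its mean, by the choice of $b$. The negative parts of the $Y_m(s)$ are $\Err(s)$. It follows that
\begin{equation}\label{Ybounds}
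Y_n(t)\ge\frac{ck^{-24}\pi_k}{\sqrt t},\qquad |Y_m(T)|\le\frac{Cs\pi_k}{\sqrt t}\quad\text{for all }m .
\end{equation}

\medskip
\noindent\textit{Step 4: conclusion.} Let $\Omega=\pi_k\Theta_n(t)/\sqrt t$. Then $Z_n(t)\ge ck^{-24}\Omega$, while any $\Err(t)$ is at most $e^{-ck^2}\Omega$ in absolute value. The first two expressions in (\ref{Z}) now give $U_n(t)>0$ and $W_{n+1}(t)>0$, which is (a).

For (b), suppose first that $n-kt\ge t/s$, so that $\lambda\ge1/(2ks)$. Let $n+1-k\le m\le n+1$, $T\in[t,t+1]$ and $I=\lfloor0.3t\rfloor$. Iterating (\ref{Z}) gives
\[
U_m=\sum_{i=0}^{I-1}(1-\pi_k)^iZ_{m+i}+(1-\pi_k)^IU_{m+I}.
\]
At time $T$ the last term is $\Err(t)$ by (\ref{edges}), and $|Z_{m+i}|\le Cs\Omega e^{-\lambda i/k}$ by (\ref{Ybounds}). So $|U_m(T)|\le Ck^2s^2\Omega\le Ck^{10}\Omega$. If instead $n-kt\le-t/s$, then $\lambda\le-1/(2ks)$, and we use
\[
W_m=\sum_{i=1}^{I}(1-\pi_{k+1})^{-i}Z_{m-i}+(1-\pi_{k+1})^{-I}W_{m-I}.
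\]
Since $\pi_{k+1}$ is negligible compared with $|\lambda|/k$, this gives $|W_m(T)|\le Ck^{10}\Omega$ in the same way.

By (a), both $|U_{n+1}|/P_{n+1}$ and $|W_{n+1}|/P_{n+1}$ are at most $\pi_k$ at time $t$. So in either case the last expression in (\ref{Z}) yields
\[
\{p_n(t)-p_{n+1}(t)\}P_n(t)\ge Z_n(t)-C\pi_kk^{10}\Omega\ge ck^{-24}\Omega .
\]
Now differentiate $p_{n+1}=\pi_{k+1}+U_{n+1}/P_{n+1}$ in the first case, and $p_{n+1}=\pi_k-W_{n+1}/P_{n+1}$ in the second. Using (\ref{Zeq}) for $U$ or $W$, together with $|P_{n+1}'|\le P_{n+1}$ and $P_{n+1}(T)\ge P_n(t)/e$, we get $p_{n+1}'(T)\,P_n(t)\le Ck^{10}\Omega$. Since $t^{-5}\le Ck^{-60}$,
\[
\{p_{n+1}(t+t^{-5})-p_{n+1}(t)\}P_n(t)\le Ck^{-50}\Omega .
\]
The last two displays give (b). \qed

\section{DISCUSSION}\label{sec:disc}

For given $q$ and $v$, Theorem~\ref{main} leaves [B] open only for the finitely many salvo sizes below $k_0$. By Corollary~\ref{cor}, any counterexample in the Poisson model must lie in the region $n<C_0(1+t)$. We have not computed $k_0$, and the exponents in the proof were chosen for convenience, so the value it yields is very large. The constants are not uniform as $q\to1$, so we draw no conclusion for continuous ammunition.

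The proof uses a large salvo size in two essential ways. In Section~\ref{sec:mid}, it ensures that states with small salvos matter only near the end of the mission, where Theorem~\ref{short} applies. In Lemma~\ref{wave}, it ensures that the nonlinear term in (\ref{Z}), which carries a factor $\pi_k$, is negligible compared with the polynomially small share (\ref{class}) held by each residue class. A proof of [B] along these lines for the remaining salvo sizes would need quantitative substitutes for both facts.

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 1pt}
\item Bartroff, J. (2011). A proof of the Bomber Problem's spend-it-all conjecture. \textit{Sequential Analysis} 30, 52--57.
\item Bartroff, J., Goldstein, L., Rinott, Y. and Samuel-Cahn, E. (2010). On optimal allocation of a continuous resource using an iterative approach and total positivity. \textit{Advances in Applied Probability} 42, 795--815.
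\item Bartroff, J., Goldstein, L. and Samuel-Cahn, E. (2010). The spend-it-all region and small time results for the continuous Bomber Problem. \textit{Sequential Analysis} 29, 275--291.
\item Bartroff, J. and Samuel-Cahn, E. (2011). The Fighter Problem: optimal allocation of a discrete commodity. \textit{Advances in Applied Probability} 43, 121--130.
\item Derman, C., Lieberman, G. J. and Ross, S. M. (1975). A stochastic sequential allocation model. \textit{Operations Research} 23, 1120--1130.
\item Kamihigashi, T. (2017). 41 counterexamples to property (B) of the discrete time bomber problem. \textit{Annals of Operations Research} 248, 579--588.
\item Klinger, A. and Brown, T. A. (1968). Allocating unreliable units to random demands. In \textit{Stochastic Optimization and Control} (H. F. Karreman, ed.), 173--209. Wiley, New York.
\item Samuel, E. (1970). On some problems in operations research. \textit{Journal of Applied Probability} 7, 157--164.
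\item Simons, G. and Yao, Y.-C. (1990). Some results on the bomber problem. \textit{Advances in Applied Probability} 22, 412--432.
\item Weber, R. (2013). ABCs of the bomber problem and its relatives. \textit{Annals of Operations Research} 208, 187--208.
\end{list}}

\end{document}
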